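# A Second Moment Proof of the Asymptotic Behaviour of the Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider quadratic knapsack instances with $n$ items, arbitrary weights in $[0,1]$ and capacity $\lambda n$ for a constant $\lambda>0$. Let the profits be independent random variables in $[0,1]$, with one fixed positive mean for the linear profits and one for the quadratic profits. For profits identically distributed within each class, Schauer (2015) proved that packing the lightest items is almost surely asymptotically optimal. His proof applies Chernoff-Hoeffding bounds to exponentially many item sets. We give a short, self-contained proof of the full theorem that needs neither an exponential tail bound nor a union bound over item sets. The Cauchy-Schwarz inequality controls all solutions at once by a single sum of uncorrelated terms, and Chebyshev's inequality bounds this sum. The proof does not use identical distributions, and it only needs any eight of the profits to be independent.

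**Keywords:** quadratic knapsack problem, random instances, second moment, quasirandomness

## 1 Introduction

An instance of the quadratic knapsack problem (QKP) consists of $n$ items with weights $w_i$ and profits $p_i$, a profit $p_{ij}$ that is earned when both $i$ and $j$ are packed, and a capacity $c$. Writing $x_i=1$ for a packed item, the task is:

$$
(QKP)\qquad \max\ \sum_{i=1}^n p_ix_i+\sum_{1\le i<j\le n}p_{ij}x_ix_j
\qquad\text{s.t.}\quad \sum_{i=1}^n w_ix_i\le c,\quad x\in\{0,1\}^n. \tag{1}
$$

The problem is NP-hard (see the survey of Pisinger (2007)), yet heuristics do very well on the random benchmark instances that go back to Gallo et al. (1980). Schauer (2015, Theorems 2 and 3) gave an explanation. Suppose that the weights lie in $[0,1]$ and the capacity is $\lambda n$. Suppose also that the profits are independent, lie in $[0,1]$, and are identically distributed with constant positive mean within each of the two profit classes. Then the ratio of the optimal value to the value obtained by packing the lightest items tends to 1, in probability and almost surely.

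This paper gives a simpler proof of that theorem. The only earlier proof we know is Schauer's. It relaxes the knapsack constraint to a cardinality constraint and compares the best and the worst set of each cardinality by a union bound. As there are exponentially many sets, each needs an exponentially small failure probability. This is supplied by two Chernoff-Hoeffding bounds, one for each tail, which are quoted from the literature.

In our proof the maximum over item sets is removed before any probability is estimated. The value of a solution $x$ is an increasing function of its cardinality plus an error $x^TAx$, where $A$ is the matrix of centred profits. A two-line deterministic inequality bounds this error, for both signs and all $x$, in terms of one number $R$. The second moment of $R$ is then bounded by counting its terms. The only facts used without proof are the Cauchy-Schwarz inequality, Chebyshev's inequality and the Borel-Cantelli Lemma.

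The argument gives a relative error of $O(n^{-1/4})$. Exponential bounds can give the better rate $O(n^{-1/2})$ for fully independent profits, but no rate is part of Schauer's theorem. On the other hand, our proof also applies to profits for which the exponential bounds are false (Section 3.2).

### 1.1 Related asymptotic results and quasirandom graphs

Schauer's theorem follows a line of work on the quadratic assignment problem, where the best and the worst solution of a random instance are asymptotically equally good. Frenk et al. (1985) proved this almost surely. Burkard and Fincke (1985) and Szpankowski (1995) treated general problems in which the logarithm of the number of feasible solutions is small compared with the size of a solution. Schauer's proof rests on the same comparison. We use the quadratic form of the objective instead and never count solutions.

The ingredients come from the theory of random and quasirandom graphs. That codegrees or four-cycles control the number of edges in every vertex set goes back to Thomason (1987) and Chung et al. (1989). The proof by two applications of the Cauchy-Schwarz inequality, which we repeat in (2) and (3), is standard; see Gowers (2006) or Conlon et al. (2014, Section 5.1). The orthogonality of distinct products of centred independent variables is also standard; see Janson (1994).

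Closest to our Theorem 1 is a result of Alon and Nussboim (2008, Theorem 1), who also set out to avoid exponentially large union bounds. By spectral methods they showed that 4-wise independent random graphs satisfy a discrepancy bound of essentially the same order as ours, with probability tending to 1. We claim none of these ideas as new. Our contribution is to combine them into an elementary proof of the knapsack theorem, including its almost sure form.

## 2 Asymptotic analysis

We first prove the one estimate that is needed.

**Theorem 1.** *Let $A=(a_{ij})$ be an $n\times n$ matrix of independent random variables with $E(a_{ij})=0$ and $|a_{ij}|\le 1$. Then with probability at least $1-n^{-2}$:*

$$|x^TAx|\le 2n^{7/4}\qquad\text{for all }x\in\{0,1\}^n.$$

*Proof.* Multiply the four corner entries of each rectangle in $A$ and add up the products:

$$R=\sum_{i<j}\ \sum_{k<l}a_{ik}a_{il}a_{jk}a_{jl}.$$

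For every $x\in\{0,1\}^n$ the Cauchy-Schwarz inequality gives

$$(x^TAx)^2\le n\,\|Ax\|_2^2=n\sum_{k,l}x_kx_l\sum_i a_{ik}a_{il}. \tag{2}$$

We square and apply it again, now to the sum over the $n^2$ pairs $(k,l)$:

$$(x^TAx)^4\le n^4\sum_{k,l}\Big(\sum_i a_{ik}a_{il}\Big)^2=n^4\sum_{i,j,k,l}a_{ik}a_{il}a_{jk}a_{jl}\le n^4\,(2n^3+4R). \tag{3}$$

In the last step, at most $2n^3$ terms have $i=j$ or $k=l$, and each of them is at most 1. The remaining terms list every rectangle four times.

Of two different rectangles, one has a corner that is not a corner of the other. The entry in that corner has mean 0 and is independent of the other entries involved, so the product of the two corresponding terms of $R$ has mean 0. Hence only the squares of the terms contribute to $E(R^2)$, and Chebyshev's inequality yields

$$P\big[R>n^3\big]\le \frac{E(R^2)}{n^6}\le\frac{1}{n^6}\binom n2^2\le \frac1{n^2}. \tag{4}$$

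If $R\le n^3$, then (3) gives $(x^TAx)^4\le 6n^7\le(2n^{7/4})^4$ for all $x$. □

We now fix the random model. Let $\lambda\in(0,1]$, $\mu_1\ge0$ and $\mu_2>0$ be constants. As in Schauer (2015), we write $a\text{-}QKP(n)$ for problem (1) with random profits and capacity $c=\lambda n$. Our assumptions are:

- The profits $P_i$ and $P_{ij}$ are independent random variables in $[0,1]$ with $E(P_i)=\mu_1$ and $E(P_{ij})=\mu_2$.
- The weights lie in $[0,1]$. They may be fixed or random, and they may depend on the profits.

The restriction $\lambda\le1$ loses nothing, since a larger $\lambda$ gives the same feasible solutions as $\lambda=1$.

Let $L\le n$ be the largest number such that the $L$ lightest items fit, with ties broken arbitrarily. No feasible solution has more than $L$ items, and $L\ge\lfloor\lambda n\rfloor$ because all weights are at most 1. Let $Z^A(n)$ be the objective value of the $L$ lightest items and $Z^*(n)$ the optimal value. We read $Z^*(n)/Z^A(n)$ as $\infty$ if $Z^A(n)=0$.

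**Theorem 2.** *There is an $n_0$, depending only on $\lambda$ and $\mu_2$, such that for $n\ge n_0$ an $a\text{-}QKP(n)$ instance satisfies*

$$1\le\frac{Z^*(n)}{Z^A(n)}\le 1+\frac{16}{\mu_2\lambda^2\,n^{1/4}} \tag{5}$$

*with probability at least $1-n^{-2}$. In particular, for every $\delta>0$:*

$$\lim_{n\to\infty}P\left[\frac{Z^*(n)}{Z^A(n)}\le1+\delta\right]=1.$$

*Proof.* Put $a_{ii}=P_i-\mu_1$, $a_{ij}=P_{ij}-\mu_2$ for $i<j$, and $a_{ij}=0$ for $i>j$. This matrix $A$ satisfies the assumptions of Theorem 1. Since $x_i^2=x_i$, a solution $x$ with $m$ items has objective value

$$f(m)+x^TAx,\qquad\text{where } f(m)=\mu_1m+\mu_2\binom m2 .$$

The function $f$ is non-decreasing on $\{0,\dots,n\}$. The heuristic packs exactly $L$ items and an optimal solution packs at most $L$. So by Theorem 1, with probability at least $1-n^{-2}$:

$$f(L)-2n^{7/4}\le Z^A(n)\le Z^*(n)\le f(L)+2n^{7/4}. \tag{6}$$

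In that case $Z^*(n)-Z^A(n)\le4n^{7/4}$, while for all sufficiently large $n$

$$Z^A(n)\ge\mu_2\binom{\lfloor\lambda n\rfloor}{2}-2n^{7/4}\ge\frac{\mu_2\lambda^2n^2}{4}.$$

Dividing gives (5). □

The failure probabilities are summable, so almost sure convergence follows at once.

**Theorem 3.** *For every sequence of $a\text{-}QKP(n)$ instances on a common probability space, with any dependence between instances of different size:*

$$P\left[\lim_{n\to\infty}\frac{Z^*(n)}{Z^A(n)}=1\right]=1.$$

*Proof.* Since $\sum_n n^{-2}<\infty$, the Borel-Cantelli Lemma shows that almost surely (5) fails for only finitely many $n$. □

Theorems 2 and 3 contain the theorems with the same numbers in Schauer (2015), because profits that are identically distributed within a class share their mean.

**Remark 1.** The capacity entered the estimates only through $L\ge\lfloor\lambda n\rfloor$, so it may be any fixed or random number $c\ge\lambda n$. Both limit statements also hold for profits in $[0,M]$ and weights in $[0,M']$, where $M$ and $M'$ are constants. Indeed, dividing the profits by $M$, and the weights and the capacity by $M'$, leaves the ratio unchanged.

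**Remark 2.** Independence was used only to evaluate the mean of a product of two terms of $R$, which involves at most eight entries of $A$. Hence all three theorems hold, with the same proofs, if every set of at most eight entries (respectively profits) is independent.

## 3 QKP-Instances

We close with two groups of instances covered by Section 2.

### 3.1 Classical and densest-$k$ subgraph instances

The instances of Gallo et al. (1980) have weights in $[1,50]$ and independent profits in $[0,100]$, identically distributed within each class. By Remark 1 both limit statements apply whenever the density of non-zero profits is a positive constant and the capacity is at least $\lambda n$. The densest-$k$ subgraph problem on the random graph $G(n,p)$, with constant $p>0$ and $k\ge\lambda n$, is the case of unit weights with $\mu_1=0$ and $\mu_2=p$.

### 3.2 Instances with limited independence

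The following example shows that no exponential tail bound is implicit in our proof. It uses the construction of Joffe (1974). Alon and Nussboim (2008) pointed out that such small sample spaces defeat exponentially large union bounds.

For $n\ge2$ let $q$ be the power of 2 with $n(n+1)/2\le q<n(n+1)$. Assign distinct elements of the field $\mathbb F_q$ to the $n(n+1)/2$ profits, and fix a set $H\subset\mathbb F_q$ with $|H|=q/2$ and $0\in H$. Draw a polynomial $g$ of degree at most 7 over $\mathbb F_q$ uniformly at random. The profit assigned to $t$ is set to 1 if $g(t)\in H$ and to 0 otherwise.

By Lagrange interpolation, the values of $g$ at up to eight distinct points are independent and uniform. So by Remark 2, Theorems 2 and 3 hold for these profits with $\mu_1=\mu_2=1/2$.

However, $g$ is the zero polynomial with probability $q^{-8}>(n+1)^{-16}$, and then the value of every item set is twice its expectation. Thus the Chernoff-Hoeffding estimate $e^{-\Omega(n^2)}$ for a single set of linear size, on which the earlier proof rests, is false for these instances.

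## References

N. Alon and A. Nussboim. $k$-wise independent random graphs. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008. arXiv:0804.1268.

R.E. Burkard and U. Fincke. Probabilistic asymptotic properties of some combinatorial optimization problems. *Discrete Applied Mathematics*, 12(1):21–29, 1985.

F.R.K. Chung, R.L. Graham, and R.M. Wilson. Quasi-random graphs. *Combinatorica*, 9(4):345–362, 1989.

D. Conlon, J. Fox, and Y. Zhao. Extremal results in sparse pseudorandom graphs. *Advances in Mathematics*, 256:206–290, 2014. arXiv:1204.6645.

J.B.G. Frenk, M. van Houweninge, and A.H.G. Rinnooy Kan. Asymptotic properties of the quadratic assignment problem. *Mathematics of Operations Research*, 10(1), 1985. doi:10.1287/moor.10.1.100.

G. Gallo, P.L. Hammer, and B. Simeone. Quadratic knapsack problems. *Mathematical Programming Studies*, 12:132–149, 1980.

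W.T. Gowers. Quasirandomness, counting and regularity for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15(1–2):143–184, 2006.

S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Memoirs of the American Mathematical Society*, 111(534), 1994.

A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2(1):161–162, 1974.

D. Pisinger. The quadratic knapsack problem - a survey. *Discrete Applied Mathematics*, 155:623–648, 2007.

J. Schauer. Asymptotic behaviour of the quadratic knapsack problem. Preprint, Optimization Online, 2015. URL `https://optimization-online.org/2015/07/5038/`.

W. Szpankowski. Combinatorial optimization problems for which almost every algorithm is asymptotically optimal. *Optimization*, 33(4):359–367, 1995.
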